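# Sharp Lagrangian Duality for Approximately Preinvex Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

We extend the strong duality theorem of Bhatia and Mehra for set-valued fractional programs with $m$ constraints, ordered by the nonnegative orthant or by a cone invariant under the denominators. The preinvexity inclusion is allowed an error proportional to a function $\omega(t)$ of the weight. Under a Slater condition, with a margin if the constraints carry an error, we obtain a linear multiplier and a bound on the duality gap. The constant in this bound depends only on $m$ and $\omega$ and is best possible. It is computed for every concave $\omega$, and it vanishes exactly when $\inf_t\omega(t)/(t(1-t))=0$. As a consequence, we get a sharp bound for a Lipschitz objective whose kernel is uniformly close to that of the constraints. We also show that exact duality at a Pareto efficient value needs preinvexity for only one of the ratios. The others may be prequasiinvex, provided that they do not exceed their efficient values at some Slater point.

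## 1. INTRODUCTION AND PRELIMINARIES

Duality for convex set-valued programs goes back to Corley [4] and Lin [13]. Bhatia and Mehra [3] carried the preinvexity of Weir and Jeyakumar [17] over to set-valued functions and studied a multiobjective fractional program. Their strong duality theorem [3, Theorem 3.3] assumes a Slater point. It also assumes that the numerators, the negatives of the denominators and the constraints are all preinvex with respect to one kernel $\eta$.

Later multiplier theorems require less convexity. Among their hypotheses are the near subconvexlikeness of Yang, Li and Wang [18] and the ic-cone-convexlikeness of Sach [16]; see Long and Peng [14] for duality. These conditions still ask that a cone generated by the joint image of all the data be convex. Das [5] treated set-valued fractional programs under second-order generalized convexity, with other duals. García-Castaño and Melguizo-Padial [8] replaced convexity by Lipschitz-type conditions, but their multipliers are convex processes rather than linear operators.

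When convexity fails, a linear multiplier generally leaves a gap. Aubin and Ekeland [1] estimated such gaps by a measure of nonconvexity involving all finite convex combinations. Passing from two-point inequalities to all combinations is the problem of Hyers and Ulam [12]. Dilworth, Howard and Roberts found its best constant for an error independent of the weight [6], and studied constant errors on prescribed sets of weights [7].

Here the error depends on the weight, as it does when the objective and the constraints have different kernels. Our main result is Theorem 3.3. For orders invariant under the denominators, and under the Slater condition stated there, it improves [3, Theorem 3.3] in three ways.

1. For an arbitrary error function $\omega$, the gap is bounded with a best possible constant $\Gamma_{m+1}(\omega)$, which does not depend on the number of objectives or variables. We compute it for concave $\omega$ and determine it within a factor $7/2$ for all $\omega$. For $\omega(t)=t$ and $\omega(t)=t(1-t)$ it is less than $1$, whereas the constant of [6] grows like $\log m$.
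2. The common kernel can be dropped. If the parametrized objective is $\ell$-Lipschitz and its kernel is within $\delta$ of that of the constraints, the gap in the numerators is at most $\ell\delta\,m/(m+1)$. This constant is also best possible.
3. At a Pareto efficient value, all but one of the ratios may be merely prequasiinvex, if the Slater point lies in their sublevel set. This gives exact duality for problems that have no separating linear functional, and hence are not nearly subconvexlike.

Throughout, $X$ is a real vector space and $Y$ is a real topological vector space. Set-valued functions have nonempty values. Every ordering cone is convex and pointed and has nonempty interior. For such a cone $K\subset Y$ we write $y_1\leqq y_2$ if $y_2-y_1\in K$, and $y_1<y_2$ if $y_2-y_1\in\operatorname{int}K$. The sets of weakly minimal and weakly maximal points of $A\subset Y$ are

$$\text{W-Min}\,A=\{a\in A\mid \text{no } b\in A \text{ has } b<a\},\qquad \text{W-Max}\,A=\{a\in A\mid \text{no } b\in A \text{ has } a<b\}.$$

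The cone of continuous linear functionals that are nonnegative on $K$ is $K^*$. The following standard facts will be used without comment.

**LEMMA 1.1.** *We have $K+\operatorname{int}K\subset\operatorname{int}K$. Also, $\langle k^*,k\rangle>0$ whenever $k^*\in K^*\setminus\{0\}$ and $k\in\operatorname{int}K$.*

Given a kernel $\eta:X\times X\to X$ and points $x_1,x_2$, put $x(t)=x_2+t\eta(x_1,x_2)$. A set $E\subset X$ is *invex* if $x(t)\in E$ for all $x_1,x_2\in E$ and $0<t<1$.

**DEFINITION 1.1** (cf. [3, 15]). Let $E$ be invex. A function $\Phi:E\to2^Y$ is *$K$-preinvex* if

$$t\Phi(x_1)+(1-t)\Phi(x_2)\subset\Phi(x(t))+K\qquad(x_1,x_2\in E,\ 0<t<1).$$

It is *$K$-prequasiinvex* if $\{x\in E\mid\Phi(x)\cap(c-K)\ne\emptyset\}$ is invex for every $c\in Y$.

Products and quotients of vectors in $R^p$ are taken coordinatewise. The Euclidean norm is $|\cdot|$, and logarithms are natural. The simplex $\{\mu\in R^N_+\mid\sum_k\mu_k=1\}$ is denoted by $\Delta_N$ and its vertices by $e_1,\dots,e_N$.

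## 2. APPROXIMATELY PREINVEX SET-VALUED FUNCTIONS

In this section we introduce the class of functions, compute the constant attached to it, and prove a Farkas–Minkowski type theorem.

A *modulus* is a function $\omega:(0,1)\to[0,\infty]$ that is not identically $\infty$. A condition involving $\omega(t)$ is imposed only for those $t$ with $\omega(t)<\infty$.

**DEFINITION 2.1.** Let $E$ be invex with respect to $\eta$. A function $\Phi:E\to2^Y$ is *$(K,\omega)$-preinvex with defect $d\in K$* if

$$t\Phi(x_1)+(1-t)\Phi(x_2)+\omega(t)d\subset\Phi(x(t))+K\qquad(x_1,x_2\in E,\ 0<t<1).$$

The choice $\omega=0$ gives $K$-preinvexity.

**EXAMPLE 2.1** (Different kernels). Let $E\subset R^n$ be invex with respect to both $\eta$ and $\eta_1$, where $|\eta-\eta_1|\le\delta$ on $E\times E$. Let $\Phi$ be $K$-preinvex with respect to $\eta_1$. Suppose that, for some $d\in K$, it satisfies the Lipschitz condition

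$$\Phi(x)+|x-\bar x|\,d\subset\Phi(\bar x)+K\qquad(x,\bar x\in E).\tag{2.1}$$

The points $x_2+t\eta_1(x_1,x_2)$ and $x(t)$ are at most $t\delta$ apart. Hence

$$t\Phi(x_1)+(1-t)\Phi(x_2)+t\delta d\subset\Phi(x_2+t\eta_1(x_1,x_2))+t\delta d+K\subset\Phi(x(t))+K.$$

Thus $\Phi$ is $(K,\omega)$-preinvex with respect to $\eta$, with $\omega(t)=t$ and defect $\delta d$.

**DEFINITION 2.2.** A real function $f$ on a convex set is *$\omega$-convex* if

$$f(t\mu+(1-t)\nu)\le tf(\mu)+(1-t)f(\nu)+\omega(t)$$

for all $\mu,\nu$ in the set and $0<t<1$. For $N\ge2$, call $f:\Delta_N\to R$ *admissible* if it is Lipschitz, $\omega$-convex and nonpositive at the vertices. Put

$$\Gamma_N(\omega)=\sup\{f(\mu)\mid f\text{ is admissible},\ \mu\in\Delta_N\}.$$

**LEMMA 2.1.** *Let $S\subset\Delta_N\times R_+$ be nonempty and satisfy $tS+(1-t)S+(0,\omega(t))\subset S$ for $0<t<1$. Then, for $M\ge0$, the function*

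$$f_M(\mu)=\inf\{r+M|\mu-\nu|\mid(\nu,r)\in S\}$$

*is nonnegative, $M$-Lipschitz and $\omega$-convex on $R^N$.*

*Proof.* The function is an infimum of nonnegative $M$-Lipschitz functions. For $(\nu_1,r_1),(\nu_2,r_2)\in S$, the hypothesis and the triangle inequality give

$$f_M(t\mu_1+(1-t)\mu_2)\le t(r_1+M|\mu_1-\nu_1|)+(1-t)(r_2+M|\mu_2-\nu_2|)+\omega(t).$$

Take the infimum over both pairs. ∎

The next theorem evaluates $\Gamma_N$. The case $\omega=1$ of part (i) is due to Dilworth, Howard and Roberts [6]. We take from them the use of a symmetric concave extremal function, and of entropy as a test function. The cutting argument in part (ii) is modelled on the interval algorithm of Han and Hoshi [11].

**THEOREM 2.2.** *Let $N\ge2$.*

(i) *If $\omega$ is finite and concave on $(0,1)$, then $\Gamma_N(\omega)=c_N/N$, where*

$$c_1=0,\qquad c_j=\min_{0<k<j}\{c_k+c_{j-k}+j\,\omega(k/j)\}\quad(j\ge2).\tag{2.2}$$

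*In particular, with $\mathcal H_N=1+\frac12+\dots+\frac1N$,*

$$\Gamma_N(\omega)=1-\frac1N\quad\text{for }\omega(t)=t,\qquad\Gamma_N(\omega)=1-\frac{\mathcal H_N}N\quad\text{for }\omega(t)=t(1-t).\tag{2.3}$$

(ii) *For an arbitrary modulus, put*

$$g_N(t)=t\min\{\log(1/t),\log N\},\qquad h_N(t)=g_N(t)+g_N(1-t),\qquad\theta_N=\inf_{0<t<1}\frac{\omega(t)}{h_N(t)}.$$

*Then*

$$\theta_N\log N\le\Gamma_N(\omega)\le\theta_N(2\log N+1).\tag{2.4}$$

*Consequently $\Gamma_N(\omega)$ is finite, and it is zero if and only if*

$$\inf_{0<t<1}\frac{\omega(t)}{t(1-t)}=0.\tag{2.5}$$

*Proof.* (i) Set $\omega(0)=\omega(1)=0$. Since $\omega\ge0$, this extension is concave on $[0,1]$. Therefore

$$P(\alpha,\beta)=(\alpha+\beta)\,\omega\Big(\frac{\alpha}{\alpha+\beta}\Big),\qquad P(0,0)=0,$$

is concave and positively homogeneous on $R^2_+$. It vanishes on both axes.

For a finite list $a$ of nonnegative numbers, let $\Sigma a$ be its sum. Put $T(a)=0$ if $a$ has one entry. Otherwise put

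$$T(a)=\min\{T(a')+T(a'')+P(\Sigma a',\Sigma a'')\},\tag{2.6}$$

where the minimum is over all ordered partitions of the entries of $a$ into two nonempty lists $a',a''$. By induction on the length, $T$ is nonnegative, symmetric, positively homogeneous and concave. On the list of $N$ ones it equals $c_N$. We need two further properties.

First, $T(a,0)=T(a)$. Splitting off the added zero gives $T(a,0)\le T(a)$. Conversely, take an optimal partition of $(a,0)$. If it isolates the added zero, its value is $T(a)$. If not, deleting that zero gives a partition of $a$, which has the same value by induction on the length.

Second, replacing two entries by their sum does not increase $T$. Indeed, $(\alpha,\beta,\dots)$ is a convex combination of $(\alpha+\beta,0,\dots)$ and $(0,\alpha+\beta,\dots)$. So the claim follows from concavity, symmetry and the first property.

Let $\mu,\nu\in\Delta_N$. Apply the second property $N$ times to the list $(t\mu,(1-t)\nu)$ of length $2N$, and then use (2.6). This gives

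$$T(t\mu+(1-t)\nu)\le T(t\mu,(1-t)\nu)\le tT(\mu)+(1-t)T(\nu)+\omega(t).$$

Thus $T$ is $\omega$-convex on $\Delta_N$. Moreover, $T(e_k)=0$ by the first property.

We show that every admissible $f$ satisfies $f(\mu)\le T(\mu)$, by induction on the size of the support of $\mu$. This is clear at the vertices. Otherwise take an optimal partition $a',a''$ of the positive entries of $\mu$. Regard $a',a''$ as vectors in $R^N$ with sum $\mu$, and put $t=\Sigma a'\in(0,1)$. Then

$$f(\mu)\le tf\Big(\frac{a'}t\Big)+(1-t)f\Big(\frac{a''}{1-t}\Big)+\omega(t)\le T(a')+T(a'')+\omega(t)=T(\mu).$$

Being symmetric and concave, $T$ is largest on $\Delta_N$ at the barycenter $\bar\mu$. Hence $\Gamma_N(\omega)\le T(\bar\mu)=c_N/N$.

For the reverse inequality, let $\nu\in\Delta_N$ and $\alpha=N\min_k\nu_k$. Then $\nu-\alpha\bar\mu\in R^N_+$ and $\alpha\ge1-N|\nu-\bar\mu|$. Since $T$ is superadditive and nonnegative,

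$$T(\nu)\ge\alpha T(\bar\mu)\ge T(\bar\mu)-c_N|\nu-\bar\mu|.$$

Apply Lemma 2.1 to the epigraph of $T$ over $\Delta_N$, with $M=c_N$. The resulting function is admissible and satisfies $f_M(\bar\mu)\ge T(\bar\mu)$. Thus $\Gamma_N(\omega)=c_N/N$.

For $\omega(t)=t$, the last term in (2.2) is $k$, and induction gives $c_N=N-1$. For $\omega(t)=t(1-t)$, put

$$D(k,l)=\mathcal H_{k+l}-\mathcal H_k-\mathcal H_l+\frac{kl}{k+l}\qquad(k,l\ge1).$$

Then $D(k,1)=0$, and

$$D(k,l+1)-D(k,l)=\frac{k}{k+l+1}\Big(\frac k{k+l}-\frac1{l+1}\Big)\ge0.$$

So $D(k,l)\ge0$, with equality for $l=1$. This says that $c_j=j-\mathcal H_j$ solves (2.2), and (2.3) follows.

(ii) Put $g_N(0)=0$. The function $g_N$ is Lipschitz on $[0,1]$. It is subadditive there, because $g_N(t)/t$ is nonincreasing. It also satisfies $g_N(\alpha\beta)\le\alpha g_N(\beta)+\beta g_N(\alpha)$. Hence $f(\mu)=\sum_kg_N(\mu_k)$ satisfies

$$f(t\mu+(1-t)\nu)\le\sum_kg_N(t\mu_k)+\sum_kg_N((1-t)\nu_k)\le tf(\mu)+(1-t)f(\nu)+h_N(t).$$

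Since $f(e_k)=0$, the function $\theta_Nf$ is admissible. Its value at the barycenter is $\theta_N\log N$, which proves the lower bound.

For the upper bound, fix an admissible $f$ and a weight $t$ with $\omega(t)<\infty$. Put $t_*=\min\{t,1-t\}$ and $h=-t\log t-(1-t)\log(1-t)$. Let $M_k$ be the maximum of $f$ over the points with at most $k+1$ positive coordinates. We prove by induction that

$$M_k\le b_k:=\omega(t)\Big(\frac{\log k}h+\frac1{t_*}\Big)\qquad(1\le k\le N-1).\tag{2.7}$$

We may assume $M_k>0$. Choose $\mu$ attaining $M_k$. Lay intervals of lengths $\mu_1,\dots,\mu_N$ consecutively in $[0,1]$, and cut $[0,1]$ at $t$. This writes $\mu=t\mu'+(1-t)\mu''$, where $\mu',\mu''\in\Delta_N$ have supports sharing at most one index. If these supports have $k_1+1$ and $k_2+1$ elements, then $k_1+k_2\le k$.

If $k_1=0$ or $k_2=0$, one of $\mu',\mu''$ is a vertex. Then $M_k\le(1-t_*)M_k+\omega(t)$, so $M_k\le\omega(t)/t_*\le b_k$. This covers $k=1$.

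Otherwise $1\le k_1,k_2<k$. Concavity of the logarithm gives

$$t\log k_1+(1-t)\log k_2+h=t\log\frac{k_1}t+(1-t)\log\frac{k_2}{1-t}\le\log k.$$

Therefore $M_k\le tb_{k_1}+(1-t)b_{k_2}+\omega(t)\le b_k$. This proves (2.7).

Finally, $h_N(t)\le h$. Since $-(1-t_*)\log(1-t_*)\le t_*$, we also have

$$t_*\log2\le h_N(t)\le t_*(\log N+1).\tag{2.8}$$

So (2.7) gives $f\le(2\log N+1)\,\omega(t)/h_N(t)$ on $\Delta_N$. Taking the infimum over $t$ proves (2.4). Criterion (2.5) follows from (2.4), (2.8) and $t(1-t)\le t_*\le2t(1-t)$. ∎

We now prove the Farkas–Minkowski type theorem. The objective is measured along a single direction, as in the scalarization of Gerth and Weidner [9]. For this reason the dimension of $Y$ does not enter the constant. The reduction to $m+1$ points follows [6, Theorem 2].

**THEOREM 2.3.** *Let $K\subset Y$ and $\Lambda\subset R^m$ be ordering cones. Let $\xi\in\operatorname{int}K$, $\rho\ge0$, $\sigma\in\Lambda$ and $\Gamma=\Gamma_{m+1}(\omega)$. Let $E$ be a nonempty invex set. With respect to its kernel, let $\Phi:E\to2^Y$ be $(K,\omega)$-preinvex with defect $\rho\xi$, and let $H:E\to2^{R^m}$ be $(\Lambda,\omega)$-preinvex with defect $\sigma$. Put*

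$$A=\{(\tau,w)\in R\times R^m\mid y\leqq\tau\xi\text{ and }w\in H(x)\text{ for some }x\in E,\ y\in\Phi(x)\}.$$

*Then at least one of the following holds:*

(i) *some $x\in E$ satisfies $\Phi(x)\cap(-\operatorname{int}K)\ne\emptyset$ and $H(x)\cap(-\operatorname{int}\Lambda)\ne\emptyset$;*

(ii) *there is a nonzero $(u,v)\in R_+\times\Lambda^*$ such that*

$$u\tau+\langle v,w\rangle\ge-\Gamma\,(u\rho+\langle v,\sigma\rangle)\qquad\text{for all }(\tau,w)\in A.\tag{2.9}$$

*Proof.* Suppose that (i) fails. Put $C=R_+\times\Lambda$, $d=(\rho,\sigma)$ and $N=m+1$. The set $A$ is nonempty because $\xi\in\operatorname{int}K$. The failure of (i) and Definition 2.1 give, respectively,

$$(A+C)\cap(-\operatorname{int}C)=\emptyset,\qquad tA+(1-t)A+\omega(t)d\subset A+C.\tag{2.10}$$

We claim that $\operatorname{conv}A+\Gamma d$ does not meet $-\operatorname{int}C$. Suppose that $b\in\operatorname{conv}A$ and $b+\Gamma d\in-\operatorname{int}C$. The point $b$ lies in a polytope with vertices in $A$. Decrease its first coordinate as far as this polytope permits. The relation $b+\Gamma d\in-\operatorname{int}C$ is preserved, and $b$ now lies in a supporting hyperplane of the polytope. Carathéodory's theorem in that hyperplane gives

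$$b=\sum_{k=1}^N\mu_ka_k,\qquad\mu\in\Delta_N,\quad a_k\in A.$$

Consider

$$S=\Big\{(\nu,r)\in\Delta_N\times R_+\ \Big|\ \sum_k\nu_ka_k+rd\in A+C\Big\}.$$

This set contains every $(e_k,0)$, and by (2.10) it satisfies the hypothesis of Lemma 2.1. Each $f_M$ is therefore admissible, so $f_M(\mu)\le\Gamma$. For every positive integer $M$, choose $(\nu^M,r_M)\in S$ with

$$r_M+M|\mu-\nu^M|\le\Gamma+1/M.$$

Then $\nu^M\to\mu$. Since $d\in C$, the points $\sum_k\nu^M_ka_k+(\Gamma+1/M)d$ belong to $A+C$. They converge to $b+\Gamma d$, so they eventually lie in $-\operatorname{int}C$. This contradicts (2.10) and proves the claim.

Separating $\operatorname{conv}A+\Gamma d$ from $-\operatorname{int}C$ gives a nonzero $(u,v)\in C^*$ that is nonnegative on $A+\Gamma d$. This is (2.9). ∎

**COROLLARY 2.4.** *Suppose that* (i) *fails in Theorem 2.3, and that $\hat w+\Gamma\sigma\in-\operatorname{int}\Lambda$ for some $\hat x\in E$ and $\hat w\in H(\hat x)$. Then* (2.9) *holds with $u=1$ for some $v\in\Lambda^*$.*

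*Proof.* We have $(\tau,\hat w)\in A$ for large $\tau$. If $u=0$, then $v\ne0$ and (2.9) gives $\langle v,\hat w+\Gamma\sigma\rangle\ge0$, contrary to Lemma 1.1. So $u>0$, and we may divide by it. ∎

*Remark 2.1.* The proof applies to any set that contains $A$ and satisfies (2.10). Suppose that $(\Phi,H)$ is nearly subconvexlike, which means that the closed cone $Q$ generated by $\bigcup_{x\in E}(\Phi(x)+K)\times(H(x)+\Lambda)$ is convex. If (i) fails, then $\{(\tau,w)\mid(\tau\xi,w)\in Q\}$ is such a set for $\omega=0$. Hence Theorem 2.3 and Corollary 2.4 also hold, with $\Gamma=0$, under the hypothesis of [18].

## 3. LAGRANGIAN DUALITY

Let $\Omega\subset R^p$ and $\Lambda\subset R^m$ be ordering cones, and let $E_0\subset R^n$. Let $F,G:E_0\to2^{R^p}$ and $H:E_0\to2^{R^m}$, with $G(x)\subset\operatorname{int}R^p_+$. Write $(F/G)(x)=\{y/z\mid y\in F(x),\ z\in G(x)\}$. The primal problem is

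$$\text{W-Min}\bigcup_{x\in E}(F/G)(x),\qquad E=\{x\in E_0\mid H(x)\cap(-\Lambda)\ne\emptyset\}.\tag{FP}$$

We assume throughout that

$$z\Omega=\Omega\qquad\text{for every }x\in E_0\text{ and }z\in G(x).\tag{3.1}$$

This is automatic for $\Omega=R^p_+$. It also holds for every $\Omega$ when each $z\in G(x)$ has equal coordinates. Condition (3.1) is used tacitly in [3], and Example 3.1 shows that it cannot simply be omitted there.

Fix $q$ with $1\le q\le p$, and write $y=(y',y'')\in R^q\times R^{p-q}$. If $q<p$, we suppose that

$$\Omega=\Omega'\times\Omega'',\qquad F(x)=F'(x)\times F''(x),\qquad G(x)=G'(x)\times G''(x).$$

If $q=p$, the primed objects are the original ones, and all conditions on doubly primed objects are void.

**DEFINITION 3.1.** Let $x_0\in E$, $y_0\in F(x_0)$ and $z_0\in G(x_0)$. The value $\lambda=y_0/z_0$ is *$q$-efficient* if there are no $x\in E$ and $r\in(F/G)(x)$ with $r'<\lambda'$ and $r''\leqq\lambda''$.

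Every efficient (that is, $\Omega$-minimal) value is $q$-efficient. The $p$-efficient values are exactly the weakly efficient ones. Put

$$E_\lambda=\{x\in E_0\mid(F''/G'')(x)\cap(\lambda''-\Omega'')\ne\emptyset\},$$

so that $E_\lambda=E_0$ when $q=p$. The next lemma combines the parametrization used in [2, 3] with the device of treating some objectives as constraints [10].

**LEMMA 3.1.** *If $\lambda=y_0/z_0$ is $q$-efficient, then $x_0\in E_\lambda$, and no $x\in E_\lambda\cap E$ satisfies $(F'(x)-\lambda'G'(x))\cap(-\operatorname{int}\Omega')\ne\emptyset$.*

*Proof.* The first assertion is clear. Suppose that $x\in E_\lambda\cap E$ and $y'-\lambda'z'<0$, with $y'\in F'(x)$ and $z'\in G'(x)$. Then $y'/z'<\lambda'$ by (3.1). Since $x\in E_\lambda$, there is $r''\in(F''/G'')(x)$ with $r''\leqq\lambda''$. The value $(y'/z',r'')\in(F/G)(x)$ contradicts $q$-efficiency. ∎

Let $L$ be the set of linear maps $s:R^m\to R^p$ with $s(\Lambda)\subset\Omega$. For $s\in L$, put

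$$V(s)=\Big\{\frac{y+s(w)}z\ \Big|\ x\in E_0,\ y\in F(x),\ z\in G(x),\ w\in H(x)\Big\},\qquad\psi(s)=\text{W-Min}\,V(s).$$

The dual problem is

$$\text{W-Max}\bigcup_{s\in L}\psi(s).\tag{DFP}$$

In [3] the point $x$ ranges only over $E$, in which case every weakly efficient value already belongs to $\psi(0)$. We let it range over $E_0$, so that the multiplier has to replace the constraint. The proofs of Theorems 3.2 and 3.3 also apply when $V(s)$ is formed with $E$.

**THEOREM 3.2** (Weak Duality Theorem). *If $x\in E$, $y\in F(x)$, $z\in G(x)$, $s\in L$ and $r\in\psi(s)$, then $y/z\not<r$.*

*Proof.* The argument is that of [3]. Choose $w\in H(x)\cap(-\Lambda)$. By (3.1), $(y+s(w))/z\leqq y/z$. Thus $y/z<r$ would contradict the weak minimality of $r$ in $V(s)$. ∎

**EXAMPLE 3.1.** Let $\Omega=\{(a,b)\mid a+b\ge0,\ 2a+b\ge0\}$, $\Lambda=R_+$ and $E_0=\{0\}$. Take $F(0)=\{(0,0)\}$, $G(0)=\{(1,4)\}$ and $H(0)=\{-1\}$. All the hypotheses printed in [3, Theorem 3.3] hold. The map $s(w)=w(-1,2)$ belongs to $L$, and $\psi(s)=\{(1,-\frac12)\}\subset\operatorname{int}\Omega$. The only primal value is $0$, so both weak and strong duality fail. Here (3.1) is violated.

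**THEOREM 3.3** (Strong Duality Theorem). *Assume* (3.1), *and let $\lambda=y_0/z_0$ be a $q$-efficient value of* (FP). *Let $E_0$ be invex with respect to $\eta$, let $\omega$ be a modulus, and put $\Gamma=\Gamma_{m+1}(\omega)$. Let $\xi\in\operatorname{int}\Omega'$, $\rho\ge0$ and $\sigma\in\Lambda$. Suppose that, with respect to $\eta$,*

(a) *$F'-\lambda'G'$ is $(\Omega',\omega)$-preinvex with defect $\rho\xi$;*

(b) *$H$ is $(\Lambda,\omega)$-preinvex with defect $\sigma$;*

(c) *$F''/G''$ is $\Omega''$-prequasiinvex.*

*Suppose also that*

(d) *there are $\hat x\in E_\lambda$ and $\hat w\in H(\hat x)$ with $\hat w+\Gamma\sigma\in-\operatorname{int}\Lambda$.*

*Then there is $v\in\Lambda^*$ with the following property. Put*

$$\bar\xi=(\xi,0)\in R^p,\qquad s_0(w)=\langle v,w\rangle\bar\xi,\qquad\varepsilon=\Gamma\,(\rho+\langle v,\sigma\rangle).$$

*Then $s_0\in L$, and*

$$\frac{y+s_0(w)}z\not<\lambda-\varepsilon\,\frac{\bar\xi}z\qquad\text{for all }x\in E_0,\ y\in F(x),\ z\in G(x),\ w\in H(x).\tag{3.2}$$

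*If $\varepsilon=0$, and in particular if $\omega$ satisfies* (2.5), *then*

$$\lambda\in\psi(s_0)\qquad\text{and}\qquad\lambda\in\text{W-Max}\bigcup_{s\in L}\psi(s).\tag{3.3}$$

*Proof.* By (c), the set $E_\lambda$ is invex. Hence (a) and (b) remain true for the restrictions of $\Phi=F'-\lambda'G'$ and $H$ to $E_\lambda$. By Lemma 3.1, alternative (i) of Theorem 2.3 fails for these restrictions. Corollary 2.4 and (d) give $v\in\Lambda^*$ such that

$$\tau+\langle v,w\rangle\ge-\varepsilon\tag{3.4}$$

whenever $x\in E_\lambda$, $y'\in F'(x)$, $z'\in G'(x)$, $w\in H(x)$ and $y'-\lambda'z'\leqq\tau\xi$. Since $\bar\xi\in\Omega$, we have $s_0\in L$.

Suppose that (3.2) fails for some $x,y,z,w$. The last $p-q$ coordinates give $y''/z''<\lambda''$, so $x\in E_\lambda$. By (3.1), the first $q$ coordinates give

$$y'-\lambda'z'+(\langle v,w\rangle+\varepsilon)\xi\in-\operatorname{int}\Omega'.$$

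For some $\alpha>0$ we therefore have

$$y'-\lambda'z'\leqq-(\langle v,w\rangle+\varepsilon+\alpha)\xi.$$

Now (3.4) yields $-\varepsilon-\alpha\ge-\varepsilon$, a contradiction. This proves (3.2).

If (2.5) holds, then $\Gamma=0$ by Theorem 2.2, and so $\varepsilon=0$. Assume now that $\varepsilon=0$, and choose $w_0\in H(x_0)\cap(-\Lambda)$. Since $x_0\in E_\lambda$ and $y_0'-\lambda'z_0'=0$, we may take $\tau=0$ in (3.4). This gives $\langle v,w_0\rangle\ge0$. The opposite inequality holds because $v\in\Lambda^*$. Thus $s_0(w_0)=0$, and

$$\lambda=\frac{y_0+s_0(w_0)}{z_0}\in V(s_0).$$

By (3.2), $\lambda\in\psi(s_0)$. By Theorem 3.2, no dual value $r$ satisfies $\lambda<r$. This proves (3.3). ∎

*Remark 3.1.* Let $\Omega=R^p_+$ and $F(x)\subset R^p_+$. Then $\lambda\in R^p_+$, so preinvexity of $F$ and $-G$ implies that of $F-\lambda G$. The theorem of Bhatia and Mehra is thus the case $q=p$, $\omega=0$. The same is true for every cone that satisfies (3.1) and $\lambda\Omega\subset\Omega$, both of which their proof uses. By Remark 2.1, conclusion (3.3) also holds if (a)–(c) are replaced by near subconvexlikeness of $(F'-\lambda'G',H)$ on $E_\lambda$, with $\Gamma=0$ in (d).

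*Remark 3.2.* For $\varepsilon>0$ we do not claim that $\psi(s_0)$ is nonempty; statement (3.2) bounds the whole set $V(s_0)$. For instance, if $\Omega=R^p_+$ and all denominators are at least $b>0$, then no $r\in V(s_0)$ satisfies $r<\lambda-(\varepsilon/b)\bar\xi$.

If $\sigma=0$, then $\varepsilon=\Gamma\rho$. In general, choose $\beta>\Gamma$ with $\hat w+\beta\sigma\in-\Lambda$. Choose also $\kappa$ such that $F'(\hat x)-\lambda'G'(\hat x)$ meets $\kappa\xi-\Omega'$. Then (3.4) gives $\beta\langle v,\sigma\rangle\le\kappa+\varepsilon$, and we obtain a bound free of $v$:

$$\varepsilon\le\frac{\Gamma(\beta\rho+\kappa)}{\beta-\Gamma}.$$

**COROLLARY 3.4** (Different kernels). *Let $\Omega=R^p_+$, $F(x)\subset R^p_+$ and $\xi=(1,\dots,1)\in R^q$, and let $\lambda$ be $q$-efficient. Let $E_0$ be invex with respect to $\eta$ and $\eta_1$, where $|\eta-\eta_1|\le\delta$ on $E_0\times E_0$. Suppose that*

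(a) *$F'$ and $-G'$ are $R^q_+$-preinvex with respect to $\eta_1$, and $F'-\lambda'G'$ satisfies* (2.1) *with $d=\ell\xi$;*

(b) *$H$ is $\Lambda$-preinvex and $F''/G''$ is $R^{p-q}_+$-prequasiinvex with respect to $\eta$;*

(c) *$H(\hat x)\cap(-\operatorname{int}\Lambda)\ne\emptyset$ for some $\hat x\in E_\lambda$.*

*Then* (3.2) *holds for some $s_0\in L$ with*

$$\varepsilon=\frac m{m+1}\,\ell\delta.$$

*Proof.* By Example 2.1, Theorem 3.3 applies with $\omega(t)=t$, $\rho=\ell\delta$ and $\sigma=0$. By (2.3), $\Gamma=m/(m+1)$. ∎

The multiplier in Theorem 3.3 has rank at most one. The next theorem shows that multipliers of higher rank do not improve the constant.

**THEOREM 3.5.** *Let $p=q\ge1$, $\Omega=R^p_+$ and $\xi=(1,\dots,1)$, and let $\Lambda\subset R^m$ be a closed ordering cone.*

(i) *Let $\omega$ be a modulus, and let $\rho>0$, $\sigma\in\Lambda$ and $0<\gamma<\Gamma_{m+1}(\omega)$. There is a problem with nonnegative numerators that satisfies the hypotheses of Theorem 3.3 and has the following property. For every $s\in L$, with first row $v$, statement* (3.2) *fails for $s_0=s$ and $\varepsilon=\gamma(\rho+\langle v,\sigma\rangle)$.*

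(ii) *For a given modulus $\omega$, every problem satisfying the hypotheses of Theorem 3.3 has some $s_0\in L$ with* (3.3) *if and only if* (2.5) *holds.*

(iii) *The constant $m/(m+1)$ in Corollary 3.4 cannot be decreased.*

*Proof.* (i) Put $N=m+1$ and $\Gamma=\Gamma_N(\omega)$. Choose an admissible $f$ and $\mu\in\Delta_N$ with $c=f(\mu)>\gamma$. The function $\max\{f,0\}$ is also admissible. Apply Lemma 2.1 to its epigraph, with $M$ equal to its Lipschitz constant. We may thus assume that $f$ is Lipschitz and $\omega$-convex on all of $R^N$, with $f(e_k)=0$ and $f(\mu)=c$.

Let $J$ be a linear bijection of $R^m$ onto $\{\nu\in R^N\mid\sum_k\nu_k=0\}$. For $\alpha>0$, put

$$g(x)=f(\mu+\alpha Jx)-c,\qquad a_k=(\alpha J)^{-1}(e_k-\mu).$$

Then $g$ is $\omega$-convex on $R^m$, and

$$g(0)=0,\qquad g(a_k)=-c,\qquad\sum_k\mu_ka_k=0.\tag{3.5}$$

The Lipschitz constant $\beta$ of $g$ tends to $0$ with $\alpha$.

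Since $\Lambda$ is closed and pointed, there is $v_0$ with $\langle v_0,w\rangle\ge|w|$ for all $w\in\Lambda$. Fix $\hat x$ with $\hat x+(\Gamma+1)\sigma\in-\operatorname{int}\Lambda$. Choose $\alpha$ so small that

$$\beta|\hat x|\le1,\qquad\beta\,(|\sigma|+\rho+\langle v_0,\sigma\rangle)<1.\tag{3.6}$$

Put $\varphi(x)=\kappa+\rho g(x)-\langle v_0,x\rangle$, where $\kappa>0$ is so large that every $\varphi(a_k)\ge0$. On $E_0=R^m$, with $\eta(x_1,x_2)=x_1-x_2$, define

$$\begin{aligned}F(x)&=\{(\max\{\varphi(x),0\},\kappa,\dots,\kappa)\},\\ G(x)&=\{1\}\times[1,\infty)^{p-1},\\ H(x)&=\{x+g(x)\sigma\}.\end{aligned}$$

The point $x_0=0$ is feasible, and $\lambda=\kappa\xi\in(F/G)(0)$. If $x$ is feasible, then $\bar w=-x-g(x)\sigma\in\Lambda$. By (3.6),

$$\varphi(x)-\kappa=\langle v_0,\bar w\rangle+g(x)(\rho+\langle v_0,\sigma\rangle)\ge|x|\big(1-\beta(|\sigma|+\rho+\langle v_0,\sigma\rangle)\big)\ge0.$$

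So $x_0$ minimizes the first ratio, and $\lambda$ is weakly efficient. Hypotheses (a) and (b) of Theorem 3.3 follow from the $\omega$-convexity of $g$, and (c) is void. Hypothesis (d) holds at $\hat x$ because $g(\hat x)\le1$.

Let $s\in L$. Its first row $v$ belongs to $\Lambda^*$. Put $w_k=a_k+g(a_k)\sigma$ and $\varepsilon=\gamma(\rho+\langle v,\sigma\rangle)$. By (3.5),

$$\sum_k\mu_k\big(\varphi(a_k)+\langle v,w_k\rangle\big)=\kappa-c\,(\rho+\langle v,\sigma\rangle)<\kappa-\varepsilon.$$

Hence $\varphi(a_k)+\langle v,w_k\rangle+\varepsilon<\kappa$ for some $k$. Take $x=a_k$, $y\in F(a_k)$ and $z=(1,\zeta,\dots,\zeta)$. The first coordinate of $(y+s(w_k)+\varepsilon\xi)/z$ is less than $\kappa$, and the others tend to $0$ as $\zeta\to\infty$. Thus (3.2) fails for large $\zeta$.

(ii) Sufficiency is part of Theorem 3.3. If (2.5) fails, then $\Gamma_{m+1}(\omega)>0$ by Theorem 2.2. In the problem constructed in (i), every $V(s)$ then contains a point $r<\lambda$. So $\lambda$ belongs to no $\psi(s)$.

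(iii) Use the construction in (i) with $\omega(t)=t$, $\rho=1$, $\sigma=0$ and $0<\gamma<m/(m+1)$. Note that $\beta<1\le|v_0|$. Put

$$\ell=|v_0|+\beta,\qquad\delta=\frac1{|v_0|-\beta},\qquad\eta_1(x_1,x_2)=x_1-x_2+\delta\frac{v_0}{|v_0|}.$$

Then

$$\varphi(x_2+t\eta_1(x_1,x_2))\le\varphi(tx_1+(1-t)x_2)-t\delta(|v_0|-\beta)\le t\varphi(x_1)+(1-t)\varphi(x_2).$$

Therefore $F$ and $-G$ are preinvex with respect to $\eta_1$, while $H(x)=\{x\}$ is preinvex with respect to $\eta$. Moreover, $F-\lambda G$ satisfies (2.1) with $d=\ell\xi$. So the hypotheses of Corollary 3.4 hold. By (i), no multiplier satisfies (3.2) with $\varepsilon\le\gamma$. Since $\ell\delta\to1$ as $\alpha\to0$, and $\gamma$ may be arbitrarily close to $m/(m+1)$, the assertion follows. ∎

Our last two examples concern the prequasiinvex ratios. The first shows that even the exact part of Theorem 3.3 goes beyond the nearly subconvexlike theory. In both examples the cones are nonnegative orthants, all denominators equal $1$, and $\eta(x_1,x_2)=x_1-x_2$.

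**EXAMPLE 3.2.** On $E_0=[-1,1]^2$, let

$$F(a,b)=\{(1+a,\ 1+b^3)\},\qquad H(a,b)=\{-a-b\}.$$

The value $\lambda=(1,1)$ at the origin is efficient. Theorem 3.3 applies with $q=1$, $\omega=0$ and $\hat x=(1,0)$. Indeed, $s_0(w)=(w,0)$ gives the Lagrangian $(1-b,\ 1+b^3)$, which is never strictly below $\lambda$.

However, there is no nonzero $(u_1,u_2,v)$ with

$$u_1a+u_2b^3-v(a+b)\ge0\qquad\text{on }E_0.$$

The left side is odd, so it would vanish identically, and this forces $u_1=u_2=v=0$. Thus no theorem of the alternative that produces a separating linear functional for $(F-\lambda G,H)$ on $E_0$ can apply. In particular, this pair is neither preinvex for any kernel nor nearly subconvexlike on $E_0$.

**EXAMPLE 3.3.** The requirement $\hat x\in E_\lambda$ cannot be weakened to $\hat x\in E_0$. In Example 3.2, replace the constraint by $H(a,b)=\{a^2-b\}$. The value $\lambda=(1,1)$ is still efficient, hypotheses (a)–(c) hold, and $(0,1)$ is a Slater point outside $E_\lambda$. For $s(w)=(s_1w,s_2w)$, the Lagrangian minus $\lambda$ is

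$$\big(a+s_1(a^2-b),\ b^3+s_2(a^2-b)\big).$$

Let $\tau>0$ be small. Both coordinates are negative at $(-\tau,\tau)$ if $s_2>0$, and at $(-\tau,-\tau^2)$ if $s_2=0$. So $\lambda$ belongs to no $\psi(s)$.

Nor can all the ratios be merely prequasiinvex. Take $p=1$, $E_0=[-1,1]$, $F(x)=\{1+x^3\}$ and $H(x)=\{-x\}$. The optimal value is $1$, and $x=1$ is a Slater point. Yet $x^3-sx$ takes negative values on $E_0$ for every $s\ge0$.

## REFERENCES

1. J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.* **1** (1976), 225–245.
2. C. R. Bector, Duality in nonlinear fractional programming, *Z. Oper. Res.* **17** (1973), 183–193.
3. D. Bhatia and A. Mehra, Lagrangian duality for preinvex set-valued functions, *J. Math. Anal. Appl.* **214** (1997), 599–612.
4. H. W. Corley, Existence and Lagrangian duality for maximization of set-valued functions, *J. Optim. Theory Appl.* **54** (1987), 489–501.
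5. K. Das, Sufficiency and duality of set-valued fractional programming problems via second-order contingent epiderivative, *Yugosl. J. Oper. Res.* **32** (2022), 167–188.
6. S. J. Dilworth, R. Howard, and J. W. Roberts, Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam, *Adv. Math.* **172** (2002), 1–14.
7. S. J. Dilworth, R. Howard, and J. W. Roberts, A general theory of almost convex functions, *Trans. Amer. Math. Soc.* **358** (2006), 3413–3445.
8. F. García-Castaño and M. Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, preprint, arXiv:2602.06186, 2026.
9. C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320.
10. Y. Y. Haimes, L. S. Lasdon, and D. A. Wismer, On a bicriterion formulation of the problems of integrated system identification and system optimization, *IEEE Trans. Systems Man Cybernet.* **1** (1971), 296–297.
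11. T. S. Han and M. Hoshi, Interval algorithm for random number generation, *IEEE Trans. Inform. Theory* **43** (1997), 599–611.
12. D. H. Hyers and S. M. Ulam, Approximately convex functions, *Proc. Amer. Math. Soc.* **3** (1952), 821–828.
13. L.-J. Lin, Optimization of set-valued functions, *J. Math. Anal. Appl.* **186** (1994), 30–51.
14. X. J. Long and J. W. Peng, Lagrangian duality for vector optimization problem with set-valued mappings, *Taiwanese J. Math.* **17** (2013), 287–297.
15. R. Pini, Invexity and generalized convexity, *Optimization* **22** (1991), 513–525.
16. P. H. Sach, New generalized convexity notion for set-valued maps and application to vector optimization, *J. Optim. Theory Appl.* **125** (2005), 157–179.
17. T. Weir and V. Jeyakumar, A class of nonconvex functions and mathematical programming, *Bull. Austral. Math. Soc.* **38** (1988), 177–189.
18. X. M. Yang, D. Li, and S. Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions, *J. Optim. Theory Appl.* **110** (2001), 413–427.
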